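# A short proof of the generalization error bound for Laplacian regularized least squares

Claude

*Autonomous unpublished manuscript*

**Abstract** Laplacian regularized least squares is a semi-supervised regression algorithm that adds a graph penalty to kernel ridge regression. Cao and Chen bounded its excess generalization error in terms of the numbers of labeled and unlabeled examples. We give a short, self-contained proof of their theorem, with their constants and under weaker conditions on the sample sizes. Convergence of the graph Laplacian is not used, and the two-stage estimate of the norm of the estimator is replaced by a sharper deterministic one. The probabilistic part reduces to one exponential moment and one union bound.

**Keywords** semi-supervised learning, manifold regularization, covering number, learning rate

**MSC(2020)** 68T05, 62G08

## 1 Introduction

In many learning problems inputs are plentiful and labels are scarce. Semi-supervised methods use the unlabeled inputs to guide the choice of a predictor. A standard example is the Laplacian regularized least squares algorithm (LapRLS) of Belkin, Niyogi and Sindhwani [2]. It penalizes both the norm of a function in a reproducing kernel Hilbert space (RKHS) and its variation on a graph built from all the inputs.

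Cao and Chen [4, Theorem 5.6] gave a high-probability error bound for LapRLS, consisting of a supervised rate minus a term that depends on the number of unlabeled examples. Their proof uses a sample error estimate modeled on [6, 12] and two results from [3] on the convergence of the graph Laplacian, one for a fixed function and one for the estimator. It runs in two stages: a preliminary error bound shows that the graph penalty of the estimator is bounded below, which places the estimator in a smaller ball, where the error is estimated again.

Later work treats manifold regularization by operator methods. Rastogi and Sampath [11] obtain optimal rates for targets in the RKHS from concentration inequalities in Hilbert space, and Guo, Lin and Shi [8] obtain optimal rates in expectation. Mey, Viering and Loog [9] study the sample complexity through the pseudo-dimension. For ridge regression without a graph penalty, Mourtada and Rosasco [10] give an elementary analysis in expectation. The theorem of [4] differs from the rates in [8, 10, 11] in that it both holds with high probability and allows a regression function outside the RKHS.

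This paper proves that theorem directly. The only facts taken for granted are the reproducing property, the spectral theorem for compact operators and Markov's inequality.

The proof rests on two deterministic observations. First, the empirical graph penalty is dominated by the squared RKHS norm, so no manifold error has to be estimated. The same comparison is made for the limiting penalty in [4, (4.2)], and additional penalties are bounded by their operator norm in [11]. Second, comparing the estimator with its own multiples, rather than with zero, halves the usual bound on its norm. The factor $1/2$ is classical in Tikhonov regularization [7]. Our point is that it already improves on the outcome of the two-stage argument. What remains is a covering argument of a well-known type [1, 5, 12], which we give in full.

## 2 The LapRLS algorithm

Let $X$ be a compact metric space and $\rho$ a probability distribution on $X\times\mathbb R$ with marginal $\rho_X$. We assume $|y|\le M$ almost surely, where $M>0$. The sample $z$ consists of independent examples $(x_i,y_i)_{i=1}^l$ drawn from $\rho$ and of unlabeled inputs $x_{l+1},\dots,x_{l+u}$. Put $n=l+u$.

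Let $K$ be a Mercer kernel on $X$ with RKHS $(\mathcal H_K,\|\cdot\|_K)$, and let $\kappa=\sup_x\sqrt{K(x,x)}$. The reproducing property gives $\|f\|_\infty\le\kappa\|f\|_K$. We write $B_R=\{f\in\mathcal H_K:\|f\|_K\le R\}$.

The graph has Gaussian weights $W(x,x')=\exp\{-\|x-x'\|^2/2\sigma^2\}$. Thus $0\le W\le1$, and the constant $\omega=\sup W$ of [4] equals $1$. For $\lambda_1\ge0$ and $\lambda_2>0$, the LapRLS estimator is

$$f_z=\arg\min_{f\in\mathcal H_K}\{\hat\varepsilon(f)+P(f)\},\tag{2.1}$$

where

$$\hat\varepsilon(f)=\frac1l\sum_{i=1}^l(f(x_i)-y_i)^2,\qquad
P(f)=\frac{\lambda_1}{2n^2}\sum_{i,j=1}^n(f(x_i)-f(x_j))^2W(x_i,x_j)+\lambda_2\|f\|_K^2 .$$

The first term of $P$ is $\lambda_1/n^2$ times the quadratic form of the graph Laplacian. Since

$$\frac1{2n^2}\sum_{i,j}(f(x_i)-f(x_j))^2=\frac1n\sum_i f(x_i)^2-\Big(\frac1n\sum_if(x_i)\Big)^2\le\kappa^2\|f\|_K^2,$$

we have, for every sample,

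$$\lambda_2\|f\|_K^2\le P(f)\le\lambda\|f\|_K^2,\qquad\lambda:=\lambda_2+\kappa^2\lambda_1.\tag{2.2}$$

## 3 Problem setting

Let $\varepsilon(f)=\int(f(x)-y)^2d\rho$, let $f_\rho(x)=E(y\mid x)$ be the regression function, and write $\|\cdot\|_2$ for the norm of $L^2_{\rho_X}$. Then $\|f_\rho\|_2\le M$ and

$$\varepsilon(f)-\varepsilon(f_\rho)=\|f-f_\rho\|_2^2.\tag{3.1}$$

We wish to bound this excess generalization error for $f=f_z$. Given a nonrandom comparison function $g\in\mathcal H_K$, define the *regularized error* and the *sample error* by

$$\mathcal D(g)=\|g-f_\rho\|_2^2+\lambda\|g\|_K^2,$$

$$\mathcal S_g(f)=\|f-f_\rho\|_2^2-3\|g-f_\rho\|_2^2-2\big(\hat\varepsilon(f)-\hat\varepsilon(g)\big).$$

By (2.1) and (2.2), $\hat\varepsilon(f_z)-\hat\varepsilon(g)\le P(g)\le\lambda\|g\|_K^2$. Hence

$$\|f_z-f_\rho\|_2^2\le3\mathcal D(g)+\mathcal S_g(f_z).\tag{3.2}$$

Neither of the functionals $\mathcal D$ and $\mathcal S_g$ involves the graph.

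## 4 Estimate of the regularized error

The operator $S_Kf=\int K(\cdot,x)f(x)\,d\rho_X(x)$ is compact and positive semidefinite on $L^2_{\rho_X}$. Let $\mu_k$ be its positive eigenvalues and $\phi_k=\mu_k^{-1}S_K\phi_k\in\mathcal H_K$ corresponding orthonormal eigenfunctions. The reproducing property gives $\langle S_K\phi,f\rangle_K=\langle\phi,f\rangle_2$, so the functions $\sqrt{\mu_k}\,\phi_k$ are orthonormal in $\mathcal H_K$.

As in [4], we assume $S_K^{-\alpha/2}f_\rho\in L^2_{\rho_X}$ for some $0<\alpha\le1$. That is,

$$f_\rho=\sum_ka_k\phi_k\ \text{ in }L^2_{\rho_X},\qquad c_\alpha:=\|S_K^{-\alpha/2}f_\rho\|_2^2=\sum_ka_k^2\mu_k^{-\alpha}<\infty.\tag{4.1}$$

We take for $g$ the usual Tikhonov approximation of $f_\rho$ (cf. [6, Chapter 8]).

**Proposition 4.1.** *Under* (4.1)*, there is a nonrandom $g\in\mathcal H_K$ with $\|g\|_K\le M/(2\sqrt{\lambda_2})$ and $\mathcal D(g)\le c_\alpha\lambda^\alpha$.*

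*Proof.* Let $g=\sum_k\frac{\mu_k}{\mu_k+\lambda}a_k\phi_k$. Since $(\mu_k+\lambda)^2\ge4\lambda\mu_k$ and $\frac{\lambda}{\mu_k+\lambda}\le\min\{1,\lambda/\mu_k\}\le(\lambda/\mu_k)^\alpha$,

$$\|g\|_K^2=\sum_k\frac{\mu_ka_k^2}{(\mu_k+\lambda)^2}\le\frac{M^2}{4\lambda_2},\qquad
\mathcal D(g)=\sum_k\frac{\lambda a_k^2}{\mu_k+\lambda}\le c_\alpha\lambda^\alpha.\qquad\square$$

## 5 Sample error and the learning rate

### 5.1 Sample error

Let $\mathcal N(\eta)$ be the least number of balls of radius $\eta$ in $(C(X),\|\cdot\|_\infty)$ that cover $B_1$. The capacity assumption of [4] is that, for some $s>0$ and $C_0>0$,

$$\log\mathcal N(\eta)\le C_0\eta^{-s}\qquad\text{for all }\eta>0.\tag{5.1}$$

The next lemma compares the loss of $f$ directly with that of $g$, so a single one-sided estimate handles both functions.

**Lemma 5.1.** *Fix $R\ge M/2$, $g\in B_R$, $\eta>0$ and $0<\delta<1$. With confidence at least $1-\delta$,*

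$$\sup_{f\in B_R}\mathcal S_g(f)\le(\kappa+2)^2R^2\Big(3\eta+\frac{32}{l}\log\frac{\mathcal N(\eta)}{\delta}\Big).$$

*Proof.* Put $H=(\kappa+2)R$ and fix $f\in C(X)$ with $\|f\|_\infty\le\kappa R$. Almost surely, $|f(x)-y|$ and $|g(x)-y|$ are at most $H$. Therefore

$$\xi=(f(x)-y)^2-(g(x)-y)^2$$

satisfies $|\xi|\le H^2$ and $|\xi|\le2H|f(x)-g(x)|$. Writing $a=\|f-f_\rho\|_2^2$ and $b=\|g-f_\rho\|_2^2$, we get

$$E\xi=a-b,\qquad E\xi^2\le4H^2\|f-g\|_2^2\le8H^2(a+b).$$

Take $\tau=1/(16H^2)$. Since $e^v\le1+v+v^2$ for $|v|\le1$,

$$Ee^{-\tau\xi}\le1-\tau(a-b)+\frac\tau2(a+b)\le e^{-\tau(a-3b)/2}.$$

By independence, $E\exp\{l\tau\mathcal S_g(f)/2\}\le1$. Markov's inequality now shows that

$$\mathcal S_g(f)\le\frac{32H^2}{l}\log\frac{\mathcal N(\eta)}\delta\tag{5.2}$$

fails with probability at most $\delta/\mathcal N(\eta)$.

Cover $B_R$ by $\mathcal N(\eta)$ balls of radius $\eta R$, and truncate their centers to $[-\kappa R,\kappa R]$. Truncation does not increase the distance to any element of $B_R$, so the balls still cover. With confidence at least $1-\delta$, (5.2) holds at every center. Passing from a center to an element of $B_R$ in its ball changes each of $\varepsilon$ and $\hat\varepsilon$ by at most $2H\eta R\le H^2\eta$. By (3.1), it changes $\mathcal S_g$ by at most $3H^2\eta$. $\square$

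### 5.2 The bound of $f_z$ and the error bounds

It remains to find a ball that contains $f_z$.

**Proposition 5.2.** *Almost surely, $\|f_z\|_K\le M/(2\sqrt{\lambda_2})$.*

*Proof.* The quadratic $t\mapsto\hat\varepsilon(tf_z)+t^2P(f_z)$ is minimal at $t=1$, so its derivative vanishes there. With (2.2) and the inequality $v(y-v)\le y^2/4$, this gives

$$\lambda_2\|f_z\|_K^2\le P(f_z)=\frac1l\sum_{i=1}^lf_z(x_i)\big(y_i-f_z(x_i)\big)\le\frac{M^2}4.\qquad\square$$

To state the theorem, let $b_0$ be any number with

$$0\le b_0\le\frac12\iint(f_\rho(x)-f_\rho(x'))^2W(x,x')\,d\rho_X(x)\,d\rho_X(x').$$

In [4], $f_\rho$ is assumed nonconstant so that $b_0$ can be taken positive. The right-hand side is at most the variance of $f_\rho$, so $b_0\le M^2$. For $\lambda_1\le1$, the squared radius $(M^2-b_0\lambda_1/2)/\lambda_2$ of [4, Proposition 5.5] is therefore at least twice that of Proposition 5.2.

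With $A=(80C_0)^{1/(1+s)}$, the constants of [4] are

$$\tilde C_1=4c_\alpha(1+2\kappa^2)^{1+\alpha}+3M^2\big(24+(\kappa+3)^2A\big),\qquad\tilde C_2=\tfrac34\,b_0(\kappa+3)^2A.$$

**Theorem 5.3.** *Assume* (4.1) *and* (5.1)*. Let $\theta=1/[(1+\alpha)(1+s)]$, $\lambda_1=u^{-\theta}$ and $\lambda_2=l^{-\theta}$. Let $0<\delta<1$ and*

$$u\ge l\ge80\,C_0^{-1/s}\big(\log(2/\delta)\big)^{1+1/s}.\tag{5.3}$$

*Then, with confidence at least $1-\delta$,*

$$\|f_z-f_\rho\|_2^2\le C\,l^{-\alpha\theta},\qquad C=3c_\alpha(1+\kappa^2)^\alpha+M^2(\kappa+2)^2A.\tag{5.4}$$

*In particular, with confidence at least $1-8\delta$,*

$$\|f_z-f_\rho\|_2^2\le\tilde C_1\log(2/\delta)\,l^{-\alpha\theta}-\tilde C_2\,(u/l)^{-\theta}\,l^{-\frac1{1+s}}.\tag{5.5}$$

*Proof.* Let $R=M/(2\sqrt{\lambda_2})\ge M/2$, and take $g$ from Proposition 4.1. By Propositions 4.1 and 5.2, both $g$ and $f_z$ lie in $B_R$. Choose $\eta=Al^{-1/(1+s)}$. Then $\eta/\lambda_2=Al^{-\alpha\theta}$, and (5.1) gives $l^{-1}\log\mathcal N(\eta)\le\eta/80$. By (3.2) and Lemma 5.1, with confidence at least $1-\delta$,

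$$\|f_z-f_\rho\|_2^2\le3c_\alpha\lambda^\alpha+\frac{M^2(\kappa+2)^2}{\lambda_2}\Big(\frac{17}{20}\eta+\frac{8\log(2/\delta)}{l}\Big).\tag{5.6}$$

The first inequality in (5.3) gives $\lambda\le(1+\kappa^2)l^{-\theta}$. The second is equivalent to $l^{-1}\log(2/\delta)\le\eta/80$, so the last bracket in (5.6) is at most $\eta$. This proves (5.4).

For (5.5) we may assume $\delta<1/8$, so that $\log(2/\delta)>1$. Since $b_0\le M^2$, we have $C+\tilde C_2\le\tilde C_1$. Moreover,

$$(u/l)^{-\theta}l^{-1/(1+s)}=u^{-\theta}l^{-\alpha\theta}\le l^{-\alpha\theta}.$$

The right-hand side of (5.5) is thus at least $(\tilde C_1-\tilde C_2)l^{-\alpha\theta}\ge Cl^{-\alpha\theta}$. $\square$

Inequality (5.5) is Theorem 5.6 of [4]. The thresholds $l_\delta$ and $u_{\delta,l}$ there are maxima that include the right-hand side of (5.3) and $l$, respectively. So $l\ge l_\delta$ and $u\ge u_{\delta,l}$ imply (5.3). The next two remarks concern the printed form of that theorem and are not needed for the proof.

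**Remark 5.4.** We read the constant $c_\alpha$ of [4] as the constant $c_1$ of [4, Corollary 5.4], and we have corrected three misprints.

(i) The parameters are printed as $u^\theta$ and $l^\theta$. By Proposition 5.2, that choice would force $f_z\to0$.

(ii) The condition on $l$ is printed as $l\le l_\delta$, whereas [4, Proposition 5.5] requires a lower bound. Remark 5.5 covers either reading.

(iii) The norm is printed without the square that it carries in [4, Corollary 5.4]. The square is necessary. Let $\rho_X$ be uniform on $[0,\pi]$, let $\phi_k(x)=\sqrt2\cos kx$, and put

$$K(x,x')=\sum_{k\ge1}2^{-8k}\phi_k(x)\phi_k(x'),\qquad y=f_\rho(x)=\sum_{k\ge1}2^{-k}\phi_k(x).$$

Every $f\in B_R$ has $|\langle f,\phi_k\rangle_2|\le2^{-4k}R$. Hence $\log\mathcal N(\eta)=O(\log^2(1/\eta))$ as $\eta\to0$, and (5.1) holds. Also (4.1) holds with $\alpha=1/5$. Take $R=Ml^{\theta/2}/2$ and the least $k\ge1$ with $2^{3k}\ge2R$. Proposition 5.2 gives $\|f_z-f_\rho\|_2\ge2^{-k-1}\ge c\,l^{-\theta/6}$ for a constant $c>0$, and this is not $O(l^{-\theta/5})$.

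**Remark 5.5.** Inequality (5.5) in fact holds with confidence at least $1-8\delta$ for all $u\ge l\ge1$. The ball $B_1$ has diameter $2\kappa$ in $C(X)$, so $\mathcal N(\eta)\ge2$ for $\eta<\kappa$. Hence $C_0\ge\kappa^s\log2$ and $A\ge\min\{\kappa,4\}$. It follows that

$$8(\kappa+2)^2\le72+2(\kappa+3)^2A.$$

This is clear for $\kappa\ge4$, and for $\kappa<4$ it follows from $8(\kappa-1)(\kappa+5)\le2\kappa^2(\kappa+5)\le2\kappa(\kappa+3)^2$. Now let $\delta<1/8$ and $t=\log(2/\delta)>2$. Inequality (5.6) needs no lower bound on $l$, and $1/(l\lambda_2)\le l^{-\alpha\theta}$. Therefore

$$l^{\alpha\theta}\|f_z-f_\rho\|_2^2+\tilde C_2\le3c_\alpha(1+\kappa^2)^\alpha+72M^2t+(2+2t)M^2(\kappa+3)^2A\le\tilde C_1t,$$

which gives (5.5).

The proof of (5.4) uses only that $P$ is a quadratic form satisfying (2.2) with $\lambda\le(1+\kappa^2)\lambda_2$. It therefore applies to arbitrary unlabeled inputs, to any weights in $[0,1]$, and to every $0\le\lambda_1\le\lambda_2$. In particular, the supervised estimator with $\lambda_1=0$ also satisfies (5.5). The negative term in that bound thus does not by itself show a gain from unlabeled data. See [9] for related limits on such gains.
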